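# Identifiability of Causal Graphs under Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a causal graph be recovered from the joint distribution if different units respond to the same cause in different ways? The standard identifiable functional models have one invertible noise term per equation, which leaves little room for such heterogeneity. We show that this restriction can be dropped. A mechanism has *finite rank* if the response functions of all units lie in a finite-dimensional vector space. The space, its dimension and the distribution of the units over it are unknown. We prove that finite rank generically identifies the whole graph. The reason is that conditional moments satisfy polynomial identities in the causal direction, which break down in other directions. We establish this for fixed functions with generic errors, and for fixed noise distributions with generic functions. In the second setting we determine exactly which regressions satisfy an identity. It follows that the graph remains identifiable under a hidden confounder with an unknown finite number of values. With other hidden variables, a single identity certifies a regression as causal. We also give an algorithm and consistency results.

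## 1 Introduction

Conditional independences determine a causal graph only up to Markov equivalence. Restrictions on the structural equations can orient the remaining edges.

This is known for linear non-Gaussian models [Shimizu et al., 2006], additive noise models (ANMs) [Hoyer et al., 2009] and post-nonlinear models [Zhang and Hyvärinen, 2009]. Peters et al. [2011, 2014] showed how bivariate results of this kind carry over to many variables. Later work treats location-scale models [Khemakhem et al., 2021, Immer et al., 2023, Strobl and Lasko, 2023] and general bijective mechanisms [Xi et al., 2025], mostly through differential equations that a reversible model must satisfy.

In all these models the noise is a scalar that can be computed from the cause and the effect. Two units that agree in both are therefore assumed to agree under every intervention. In an ANM, a change of dose even has the same effect on every patient. Work on treatment effects commonly uses a weaker assumption, a factor structure of the potential outcomes [Abadie et al., 2010, Athey et al., 2021]. For a structural equation this reads

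$$Y=A_1\phi_1(X)+\dots+A_r\phi_r(X),\qquad (A_1,\dots,A_r)\perp\!\!\!\perp X. \tag{1}$$

We prove that (1) generically identifies the causal graph. A competing model may use any $r$, any measurable $\phi_a$ and any distribution of the coefficients.

The idea is to count. Under (1), every moment $\mathbb E[Y^k\mid X]$ is a polynomial in $r$ functions of $X$. Any $r+1$ moments therefore satisfy a polynomial identity. We show that a regression in a wrong direction has arbitrarily many moments that satisfy none. The argument does not need the true process to be of the form (1). It thus also confirms, for all classes of finite rank and under the assumptions below, an expectation stated by Peters et al. [2011]: a process should not fit a restricted class only in a wrong order.

The closest earlier results concern narrower classes. Hu et al. [2018] derive differential equations for reversible bivariate finite mixtures of ANMs. Li et al. [2018] study parametric linear models with mixed effects, and Zhou et al. [2022] let effects vary with an observed covariate. Particular moment identities identify count models [Park and Raskutti, 2018, Park and Park, 2019], and our criterion generalizes that idea to an unknown identity. Bodik and Chavez-Demoulin [2023] treat known exponential families. For misspecified ANMs, Janzing and Steudel [2010] give a bivariate argument based on Kolmogorov complexity, and Schultheiss and Bühlmann [2024] use residual independence as a proxy for causal correctness. We know of no earlier identifiability theorem that allows multivariate noise of unknown distribution together with unknown features.

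Section 2 states the two theorems and Section 3 proves them. Section 4 contains the algorithm and Section 5 gives examples.

## 2 Identifiability Results

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $\mathbf V$. A *functional model* with graph $\mathcal G$ consists of equations $X_i=f_i(X_{\mathbf{PA}_i},N_i)$ with independent noise variables $N_i$. The $X_i$ are real, and the $N_i$ take values in arbitrary measurable spaces.

**Problem** *Recover $\mathcal G$ from the distribution of $(X_i)_{i\in\mathbf V}$ without assuming that the noise is scalar or enters invertibly.*

**Notation:** $\mathbf{PA}_i$ and $\mathbf{ND}_i$ are the parents and non-descendants of $i$, not counting $i$. The set $\mathbf{AN}(\mathbf S)$ consists of $\mathbf S$ and its ancestors, and $\mathbf S$ is *ancestral* if $\mathbf{AN}(\mathbf S)=\mathbf S$. We write $C_0$ for the continuous functions vanishing at infinity, with the supremum norm, and $C_c$ for those with compact support.

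### 2.1 Finite Rank and Moment Identities

**Definition 1 (Finite Rank)** *A mechanism $f$ has* finite rank *if $f(z,n)=\sum_{a=1}^r\phi_a(z)A_a(n)$ for some $r$ and measurable real functions $\phi_a,A_a$. A functional model has finite rank if all its mechanisms do.*

**Example 1** The following have finite rank:

- ANMs and location-scale models;
- linear equations whose intercept and slopes are random and arbitrarily dependent;
- polynomials in the parents and any finite number of noise variables;
- neural networks whose linear output layer differs from unit to unit;
- finite mixtures of any of these.

**Definition 2 (Algebraic and Free Regressions)** *Suppose $\mathbb E[|Y|^k\mid Z]<\infty$ a.s. for all $k$, and put $m_k(Z)=\mathbb E[Y^k\mid Z]$. A* moment identity *is a relation $P(m_{k_1}(Z),\dots,m_{k_l}(Z))=0$ a.s., where $1\le k_1<\dots<k_l$ and $P$ is a nonzero polynomial with constant coefficients. The regression $Y\mid Z$ is*

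- algebraic *if, for some $r$, any $r+1$ of the moments satisfy an identity;*
- free *if there is no identity at all.*

Constant conditional variance is one such identity, and $m_2-m_1^2=m_1$ for a Poisson regression is another.

**Lemma 1** *Suppose all conditional moments of $Y$ given $Z$ are finite.*

*(i) If all $m_k$ are polynomials in the same finitely many functions of $Z$, then $Y\mid Z$ is algebraic.*

*(ii) This is the case if $Y=f((Z,H),N)$, where $f$ has finite rank, $N\perp\!\!\!\perp(Z,H)$ and $H$ takes finitely many values.*

**Proof.** (i) Any $r+1$ polynomials in $r$ variables are algebraically dependent.

(ii) The vectors $v$ for which $\langle v,A(N)\rangle$ has all moments form a subspace $L$, and $P_k(v)=\mathbb E\langle v,A(N)\rangle^k$ is a polynomial on $L$. Finiteness of the conditional moments gives $\phi(Z,H)\in L$ a.s., so we may replace $\phi$ by its projection onto $L$. Then $m_k(z)=\sum_h\mathbb P(H=h\mid z)\,P_k(\phi(z,h))$. □

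Linear Gaussian models show that some exceptions are unavoidable. We exclude them as follows. The domains below are finite products of copies of $\mathbb R$ and $\mathbb N_0$, including a single point, or finite disjoint unions of such products.

**Definition 3 (Generic Function)** *A random function is* generic *if it has the form*

$$u=u_0+\sum_{l\ge1}\xi_l\psi_l,$$

*where $u_0$ is a fixed continuous function, the $\psi_l\in C_0$ have dense linear span, the $\xi_l$ are independent with Lebesgue densities, and the series converges locally uniformly a.s.*

Every continuous function has generic perturbations that are uniformly as small as we like. Gaussian processes with squared exponential or Matérn kernel are also generic. To see this, expand the process in an orthonormal basis of its reproducing kernel Hilbert space [Itô and Nisio, 1968], which is dense in $C_0$ [Sriperumbudur et al., 2011].

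### 2.2 Identifiability for Generic Errors

In our first setting the functions and the heterogeneity are fixed. Only one scalar error density per equation is generic.

**Assumption 1** *The data are generated on $\mathcal G$ by*

$$X_i=F_i(X_{\mathbf{PA}_i},U_i)+s_i(X_{\mathbf{PA}_i})\,E_i,$$

*where all $U_i$ and $E_i$ are jointly independent and $U_i$ takes values in an arbitrary space. Moreover:*

*(a) $F_i$ and $s_i$ are continuous in the parents, and $\inf s_i>0$. For each compact set $C$ there is $\gamma>0$ with $\sup_{z\in C}\mathbb E e^{\gamma|F_i(z,U_i)|}<\infty$.*

*(b) $E_i$ has density proportional to $e^{u_i}$. The $u_i$ are independent generic functions, and a.s. $u_i(t)\le\beta-\gamma|t|$ for some $\beta,\gamma>0$.*

*(c) Every edge $j\to i$ is* active: *for some fixed values of the other parents, either $s_i$ is not constant in $x_j$, or the laws of $F_i(\cdot,U_i)$ span an infinite-dimensional space of signed measures as $x_j$ varies.*

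**Theorem 1** *Under Assumption 1 the following holds for almost all $(u_i)$. If a functional model of finite rank with graph $\mathcal G'$ induces the distribution of $(X_i)_{i\in\mathbf V}$, then every edge of $\mathcal G$ is an edge of $\mathcal G'$.*

*In particular, if the $F_i$ have finite rank, then $\mathcal G$ is the unique smallest DAG that carries a model of finite rank for the data.*

The competing model need not be generic or continuous. The exceptional null set does not depend on it.

### 2.3 Identifiability for Generic Functions

We now fix the noise distributions, which may be Gaussian, and let the functions be generic. This setting includes counts and hidden variables. Each variable takes values in $\mathbb R$ or $\mathbb N_0$, and $dx$ denotes Lebesgue or counting measure.

**Definition 4 (Regular Family)** *A family of positive densities $q(x;\theta)$, $\theta\in\mathbb R^r$, with moments $M_k(\theta)=\int x^kq(x;\theta)\,dx$ is* regular *if:*

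*(R1) For some $\delta>0$, $q$ extends to complex $\theta$ with $|\mathrm{Im}\,\theta|<\delta$ as a bounded continuous function of $(x,\theta)$ that is holomorphic in $\theta$ and satisfies $\int(1+|x|)^k|q(x;\theta)|\,dx\le C_k(1+|\theta|)^k$ for all $k$.*

*(R2) The functions $1,M_1,M_2,\dots$ are linearly independent.*

*The family is* polynomial *if all $M_k$ are polynomials in the same finitely many functions of $\theta$.*

**Example 2** The following families are regular and polynomial, as we verify in the appendix.

- The laws of $\theta_0+\sum_{a=1}^r\theta_aA_a+A_0+\sigma Z$. Here $A_1,\dots,A_r$ are sub-Gaussian, $A_0$ has all moments, their joint law is otherwise arbitrary, $Z$ is an independent standard Gaussian variable and $\sigma>0$. This is model (1) with a Gaussian error of arbitrarily small variance.
- The Poisson laws with mean $\log(1+e^\theta)$.

**Assumption 2** *A hidden class $H$ takes each of the values $1,\dots,\kappa$ with positive probability, where $\kappa\ge1$. Given $H=h$, the density of $(X_i)_{i\in\mathbf V}$ is*

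$$\prod_{i\in\mathbf V}q_i\big(x_i;\theta_i(x_{\mathbf{PA}_i},h)\big).$$

*The families $q_i$ are regular. The coordinates of the $\theta_i(\cdot,h)$ are independent generic functions that a.s. have at most polynomial growth.*

**Theorem 2** *Under Assumption 2 the following holds for almost all $(\theta_i)$, for every $i$ and every $\mathbf S\subseteq\mathbf V\setminus\{i\}$.*

*(a) If $\mathbf{PA}_i\subseteq\mathbf S\subseteq\mathbf{ND}_i$ and $q_i$ is polynomial, then $X_i\mid X_{\mathbf S}$ is algebraic.*

*(b) If $\mathbf{AN}(\{i\})\cap\mathbf{AN}(\mathbf S)=\emptyset$, then $X_i\perp\!\!\!\perp X_{\mathbf S}\mid H$ and $X_i\mid X_{\mathbf S}$ is algebraic.*

*(c) If neither of these two graphical conditions holds, then $X_i\mid X_{\mathbf S}$ is free.*

Only $X_i$ and $X_{\mathbf S}$ enter the regression. All other variables may be hidden.

**Corollary 1** *Under Assumption 2 the following statements hold almost surely.*

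*(i) If all $q_i$ are polynomial, then Algorithm 1 recovers $\mathcal G$ from the distribution of $(X_i)_{i\in\mathbf V}$. It uses no knowledge of $\kappa$ or of the families.*

*(ii) Suppose a model of finite rank with graph $\mathcal G'$, possibly with its own hidden class as a parent of every variable, induces the same distribution. Then every causal order of $\mathcal G'$ is a causal order of $\mathcal G$.*

*(iii) Let $\kappa=1$. If $X_i\not\perp\!\!\!\perp X_{\mathbf S}$ and $X_i\mid X_{\mathbf S}$ satisfies a moment identity, then $\mathbf S$ contains all parents and no descendant of $i$. In particular, $p(x_i\mid x_{\mathbf S})=p(x_i\mid\mathrm{do}(x_{\mathbf S}))$.*

### 2.4 Discussion of the Assumptions

**Active edges.** Assumption 1(c) holds in each of the following cases, where $x_j$ varies and the other parents are fixed.

1. $F_i$ is a nonconstant function plus noise. Distinct translates of a probability measure are linearly independent.
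2. $F_i$ has the form (1) with Gaussian coefficients, and its law is not constant. Distinct Gaussian laws are linearly independent.
3. $U_i$ takes finitely many values, and the response is nonconstant with positive probability. The laws are then finitely supported but have infinitely many atoms in total.
4. With positive probability, $F_i$ is a nonconstant polynomial in $x_j$. The laws are then not tight, whereas probability measures in a finite-dimensional space are.

Some such condition is needed for our criterion. If the edge of a bivariate model $X\to Y$ is inactive, then $p(y\mid x)$ is a finite sum $\sum_la_l(x)b_l(y)$. The backward moments are then linear in the functions $b_l(y)/p(y)$, so the backward regression is algebraic for every error density.

**Faithfulness.** Theorem 1 permits linear functions and exact cancellation of paths. In Theorem 2 the functions are generic, which excludes such special structure but lets us treat hidden variables.

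**Relation to earlier classes.** Earlier theorems describe their exceptional cases more explicitly than ours, but they exclude far fewer competing models. Post-nonlinear models generally have infinite rank and are not covered. Finite rank cannot be weakened to finite-dimensional noise, since scalar noise already represents every conditional distribution [Darmois, 1951].

## 3 Proofs

The proofs of the lemmata in this section are deferred to the appendix. We use the familiar strategy of showing that an analytic condition fails almost everywhere by finding one point where it fails [Okamoto, 1973, Meek, 1995, Wang and Drton, 2020].

Given $l$ and $D$, let $n=\binom{l+D}{D}$. For $v_1,\dots,v_n\in\mathbb R^l$ put

$$\mathrm{Van}(v_1,\dots,v_n)=\det\big(v_a^\alpha\big)_{a\le n,\ |\alpha|\le D}.$$

Monomials are linearly independent, so $\mathrm{Van}$ is a nonzero polynomial and vanishes on no nonempty open set. If $\mathrm{Van}(v_1,\dots,v_n)\neq0$, then no nonzero polynomial of degree at most $D$ vanishes at all the $v_a$.

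**Lemma 2** *Let $\mathcal A$ be a set of continuous functions with $\mathcal A+C_0\subseteq\mathcal A$, and let $\Delta:\mathcal A\to\mathbb R$ be measurable. Suppose that for every $u\in\mathcal A$ the map $v\mapsto\Delta(u+v)$ on $C_0$ is continuous, real analytic on finite-dimensional subspaces, and not identically zero. Then $\Delta(u)\neq0$ a.s. for every generic $u$ that lies in $\mathcal A$ a.s.*

**Lemma 3** *Let $p(x\mid y)$ be the density of $F(y,U)+s(y)E$, where this equation with the single parent $y$ satisfies Assumption 1(a)–(c). Let $w>0$ be a fixed continuous function with $\int e^{\gamma|y|}w(y)\,dy<\infty$ for some $\gamma>0$. Then a.s., for every $r$, some $r+1$ of the functions*

$$m_k(x)=\frac{\int y^kw(y)\,p(x\mid y)\,dy}{\int w(y)\,p(x\mid y)\,dy},\qquad k\ge1,$$

*satisfy no polynomial identity on $\mathbb R$.*

**Proof of Theorem 1.** The conditional densities $p_i(x_i\mid x_{\mathbf{PA}_i})$ are positive, bounded and jointly continuous. We first establish two properties that hold almost surely.

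*(P1) If $\mathbf W$ is ancestral and $j\in\mathbf W$ has a child in $\mathbf W$, then $X_j\mid X_{\mathbf W\setminus\{j\}}$ is not algebraic.*

For any $j\in\mathbf W$, the conditional density of $X_j$ is proportional to $p_j$ times the bounded factors of its children in $\mathbf W$. The tails of $p_j$ are exponentially small, locally uniformly in the parents. Hence the conditional moments are finite and continuous. The conditioning variables have a positive density, so any moment identity holds everywhere.

Let $c$ be the last child of $j$ in $\mathbf W$ with respect to a causal order. Fix all variables of $\mathbf W\setminus\{j,c\}$ at values $z$ for which $j\to c$ is active. The density of $X_j$ given $z$ and $X_c=x$ is proportional to $w(y)\,p_c(x\mid y,z)$, where $w$ is the product of $p_j$ and the factors of the other children.

The node $c$ is a parent neither of $j$ nor of these children, so $w$ does not involve $x$. It also does not involve $u_c$, and it has an exponential moment. Conditionally on $(u_i)_{i\neq c}$, Lemma 3 gives (P1).

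*(P2) Each $p_i$ depends on each parent of $i$.*

Otherwise, fix the other parents at values for which the edge is active, and apply Lemma 3 with a Gaussian $w$. All $m_k$ would be constant, which has probability zero.

Now consider a model of finite rank with graph $\mathcal G'$ that induces the same distribution. Let $\mathbf W$ be ancestral in both graphs, starting with $\mathbf W=\mathbf V$. Choose $j\in\mathbf W$ with no $\mathcal G'$-child in $\mathbf W$. In the competing model the noise of $j$ is independent of $X_{\mathbf W\setminus\{j\}}$, so $X_j\mid X_{\mathbf W\setminus\{j\}}$ is algebraic by Lemma 1. By (P1), $j$ has no $\mathcal G$-child in $\mathbf W$ either.

The conditional density of $X_j$ given $X_{\mathbf W\setminus\{j\}}$ is therefore $p_j$. According to the competing model, it depends only on the $\mathcal G'$-parents of $j$. By positivity and continuity this holds everywhere. Hence (P2) shows that every $\mathcal G$-parent of $j$ is a $\mathcal G'$-parent. The set $\mathbf W\setminus\{j\}$ is again ancestral in both graphs, and induction completes the proof. □

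For Theorem 2 we regard the collection $\theta=(\theta_i)$ as one real function on a disjoint union of domains. It is generic in the sense of Definition 3. Fix $i$ and $\mathbf S$, and define at every point $x_{\mathbf S}$

$$J_k(x_{\mathbf S};\theta)=\sum_h\mathbb P(H=h)\int x_i^k\prod_{j}q_j\big(x_j;\theta_j(x_{\mathbf{PA}_j},h)\big)\,dx_{\mathbf V\setminus\mathbf S},\qquad m_k=\frac{J_k}{J_0}.$$

Let $\mathcal A_B$ be the set of Borel functions $\theta$ with $|\theta(z)|\le B(1+|z|)^B$.

**Lemma 4** *On $\mathcal A_B$, each $J_k$ is finite and $J_0>0$. Each $J_k$ is continuous under pointwise convergence of sequences in $\mathcal A_B$, and real analytic along finite-dimensional spaces of bounded perturbations. For continuous $\theta$ it is continuous in $x_{\mathbf S}$.*

A *step function* is a Borel function with finitely many values. We call finite signed measures $\rho_1,\dots,\rho_N$ *$p$-fold independent* if there are pairwise disjoint Borel sets $B_{bl}$, $b\le p$, $l\le N$, such that the matrix $(\rho_a(B_{bl}))_{a,l}$ is nonsingular for every $b$. This implies linear independence. We write $Q(\cdot;\theta)$ for the measure with density $q(\cdot;\theta)$.

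**Lemma 5** *(i) Let $\nu_1,\dots,\nu_N$ be linearly independent probability measures on $\mathbb R$ or $\mathbb N_0$, and let $q$ be regular. For every $p$ there is a step function $\theta$ such that the measures $\int Q(\cdot;\theta(y))\,\nu_a(dy)$ are $p$-fold independent.*

*(ii) Consider a chain $v_1\to\dots\to v_L$, $L\ge1$, with regular families. For every $N$ there are step functions $\theta_{v_2},\dots,\theta_{v_L}$ and points $x_1,\dots,x_N$ with the following property. Let $R_a(\vartheta)$ be the density of $X_{v_L}$ at $x_a$ when $X_{v_1}$ has parameter $\vartheta$. Then $1,R_1,\dots,R_N$ are analytic and linearly independent.*

**Lemma 6** *Let $1,R_1,\dots,R_p$ be linearly independent $C^1$ functions on $\mathbb R^r$, and let $\rho_1,\dots,\rho_N$ be $p$-fold independent. As $\theta$ ranges over step functions, the matrices $\big(\int R_k(\theta(y))\,\rho_a(dy)\big)_{k,a}$ cover a nonempty open subset of $\mathbb R^{p\times N}$.*

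**Proof of Theorem 2.** In case (a), the Markov property given $H$ yields

$$m_k(x_{\mathbf S})=\sum_h\mathbb P(H=h\mid x_{\mathbf S})\,M_k(\theta_i(x_{\mathbf{PA}_i},h)).$$

In case (b) it yields the stated independence, and the same formula holds with the constants $\mathbb E[X_i^k\mid H=h]$ in place of $M_k(\cdots)$. Lemma 1(i) applies in both cases.

For (c), fix $K$ and $D$. It suffices to exclude, almost surely, identities of degree at most $D$ among $m=(m_1,\dots,m_K)$. Let $n=\binom{K+D}{D}$. We prove the following claim below.

*Claim. There are points $x^1_{\mathbf S},\dots,x^n_{\mathbf S}$ such that the matrices $(m_k(x^a_{\mathbf S};\theta))_{k,a}$ cover a nonempty open set as $\theta$ ranges over bounded Borel functions.*

Put $\Delta(\theta)=\mathrm{Van}(m(x_{\mathbf S}^1;\theta),\dots,m(x_{\mathbf S}^n;\theta))$, and let $\mathcal A$ consist of the continuous functions of polynomial growth. Lemma 4 provides the continuity and analyticity needed in Lemma 2.

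Suppose that $\Delta$ vanishes on $u+C_0$ for some $u\in\mathcal A$. Every bounded continuous $\theta$ is the pointwise limit, within some $\mathcal A_B$, of functions $u+\chi(\theta-u)$ with cutoffs $\chi\in C_c$. Hence $\Delta(\theta)=0$. Iterated pointwise limits of continuous functions bounded by a constant produce all Borel functions bounded by that constant. So $\Delta$ vanishes on all bounded Borel functions, which contradicts the claim.

By Lemma 2, $\Delta(\theta)\ne0$ almost surely. The moments are continuous and $X_{\mathbf S}$ has a positive density. An identity would therefore hold at every $x^a_{\mathbf S}$ and force $\Delta(\theta)=0$. This proves (c).

*Proof of the claim.* We select a subgraph that contains $i$ and exactly one node $c\in\mathbf S$. We let each $\theta_j$ depend only on the parents of $j$ in this subgraph, and not on $h$. It is constant if there are no such parents. The factors of nodes outside the subgraph then cancel in $J_k/J_0$. Only the $c$-coordinate $x_a$ of $x^a_{\mathbf S}$ matters, and we fix the other coordinates arbitrarily. There are three cases.

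1. *$\mathbf S$ contains a descendant of $i$.* Select a directed path $i\to v_1\to\dots\to v_L=c$ that meets $\mathbf S$ only in $c$. Take $x_a$ and $R_a$, $a\le n$, from Lemma 5(ii). Let $\mu$ be the law of $X_i$. Up to the cancelled factor,
$$J_k(x_a)=\int R_a(\theta_{v_1}(y))\,y^k\mu(dy).$$
The measures $y^k\mu(dy)$, $0\le k\le K$, are $n$-fold independent. Indeed, take small disjoint neighbourhoods of $n(K+1)$ distinct points. After normalizing the columns, the matrices are close to nonsingular Vandermonde matrices. By Lemma 6, the $J_k(x_a)$ cover an open set as $\theta_{v_1}$ varies. So do their ratios $m_k(x_a)$.

2. *$\mathbf S$ contains no descendant of $i$, but contains a parent $c$.* Since the graphical condition in (a) fails, $i$ has a parent $o\notin\mathbf S$. Select $c\to i\leftarrow o$ and distinct points $x_a$. With $\mu$ the law of $X_o$,
$$m_k(x_a)=\int M_k(\theta_i(x_a,y))\,\mu(dy).$$
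The functions $\theta_i(x_a,\cdot)$ can be chosen separately. For each $a$, apply Lemma 6 with $N=1$ and $R_k=M_k$, using (R2).

3. *$\mathbf S$ contains neither a descendant nor a parent of $i$.* Since the condition in (b) fails, there is a collider-free path from $i$ to $\mathbf S$. Stop it at its first node $c\in\mathbf S$. As $c$ is not a descendant of $i$, the path has the form
$$c\leftarrow\dots\leftarrow j\to\dots\to o\to i,$$
where $o\ne c$, and where $j=c$ or $j=o$ is possible. We arrange that the laws $\rho_a$ of $X_o$ given $X_c=x_a$ are $K$-fold independent.

   If $j=c$, choose distinct $x_a$. The conditional laws of $X_j$ are then linearly independent point masses.

   If $j\ne c$, apply Lemma 5(ii) to the chain from the child $v_1$ of $j$ to $c$. Choose $\vartheta^1,\dots,\vartheta^n$ with $(R_a(\vartheta^l))_{a,l}$ nonsingular. Take disjoint sets $B_{bl}$, $b\le K$, $l\le n$, of positive probability for $X_j$, and put $\theta_{v_1}=\vartheta^l$ on $B_{bl}$ and $0$ elsewhere. Then
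$$\mathbb P(X_j\in B_{bl}\mid X_c=x_a)=\frac{R_a(\vartheta^l)\,\mathbb P(X_j\in B_{bl})}{p_{X_c}(x_a)},$$
so the conditional laws of $X_j$ are $K$-fold independent.

   Now apply Lemma 5(i) along each edge from $j$ to $o$. If $j=c$, there is at least one such edge. In either case the $\rho_a$ are $K$-fold independent. Finally, $m_k(x_a)=\int M_k(\theta_i(y))\,\rho_a(dy)$, and Lemma 6 applies. □

**Proof of Corollary 1.** Part (i) is Proposition 1 below.

For (ii), remove the nodes in the reverse of a causal order of $\mathcal G'$. By Lemma 1, the regression of each node on the remaining ones is algebraic. By Theorem 2(c), none of the remaining nodes is its descendant in $\mathcal G$.

For (iii), the identity excludes case (c) and the dependence excludes case (b). Thus $\mathbf{PA}_i\subseteq\mathbf S\subseteq\mathbf{ND}_i$, and both densities equal $q_i(x_i;\theta_i(x_{\mathbf{PA}_i}))$. □

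## 4 Algorithm

Throughout this section Assumption 2 holds, all families are polynomial, and only $H$ is hidden. We follow the sink elimination of Mooij et al. [2009], with moment identities in place of residual independence. Let $\mathrm{Alg}(i\mid\mathbf S)$ be the statement that $X_i\mid X_{\mathbf S}$ is algebraic.

**Algorithm 1** Recovering the DAG from moment identities

1. Set $\mathbf W\leftarrow\mathbf V$ and start with the empty graph.
2. Choose $i\in\mathbf W$ with $\mathrm{Alg}(i\mid\mathbf W\setminus\{i\})$. If there is none, report that no model fits.
3. For each $l\in\mathbf W\setminus\{i\}$, add $l\to i$ if
   - $\mathrm{Alg}(i\mid\mathbf W\setminus\{i,l\})$ fails, or
   - $\mathrm{Alg}(l\mid\mathbf W\setminus\{l\})$ fails and $\mathrm{Alg}(l\mid\mathbf W\setminus\{i,l\})$ holds.
4. Remove $i$ from $\mathbf W$. If $\mathbf W\neq\emptyset$, return to step 2.

**Proposition 1** *Almost surely, Algorithm 1 returns $\mathcal G$ after $O(|\mathbf V|^2)$ queries.*

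**Proof.** For ancestral $\mathbf W$, Theorem 2 shows that $\mathrm{Alg}(i\mid\mathbf W\setminus\{i\})$ holds exactly when $i$ has no child in $\mathbf W$. So step 2 selects a sink, and $\mathbf W$ stays ancestral. The second test in step 3 says that $i$ is the only child of $l$ in $\mathbf W$.

If $l\notin\mathbf{PA}_i$, neither test adds the edge. If $l\in\mathbf{PA}_i$, the first test adds it unless case (b) of Theorem 2 applies. In that case $l$ has no other child in $\mathbf W$, and the second test adds it. □

The queries reduce to determinants. For a finite set $I$ of positive integers, let $m_I=(m_k(X_{\mathbf S}))_{k\in I}$ and

$$\Gamma_{I,D}=\det\left(\mathbb E\,\frac{m_I^{\alpha+\beta}}{(1+|m_I|^2)^D}\right)_{|\alpha|,|\beta|\le D}.$$

This Gram determinant is nonnegative. It vanishes exactly when $m_I$ satisfies an identity of degree at most $D$. Neither the features nor the noise have to be estimated.

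Given a sample, fix $K$ and take $I=\{1,\dots,K\}$ and $D=K$. Estimate the $m_k$ on one half of the data with a universally $L^2$-consistent regression method, such as nearest neighbours [Stone, 1977]. Estimate the expectations by averages over the other half. In each round, remove the node whose regression on the remaining nodes has the smallest estimated $\Gamma$.

**Proposition 2** *(i) For almost every model there is $K_0$ such that, for each fixed $K\ge K_0$, the reversed order of removal is a causal order with probability tending to one.*

*(ii) Take a prior on a measurably parametrized standard Borel space of models. Suppose that, given the graph, the law of $H$ and the families, the functions are distributed as in Assumption 2. For prior-almost every model, the posterior probability of its graph tends to one a.s.*

**Proof.** (i) There are finitely many ancestral sets. For large $K$, Theorem 2 gives $\Gamma=0$ for all their sinks and $\Gamma>0$ for all their other nodes. By (R1) the variables have all moments, so the regressions are consistent. The integrands in $\Gamma$ are bounded and continuous in $m_I$. Hence the estimates of $\Gamma$ converge in probability.

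(ii) Conditional moments are limits of ratios of integrals over dyadic cubes. Each $\Gamma_{I,D}$, and with it the output of Algorithm 1, is therefore a measurable function of the distribution. By Proposition 1, the graph is a.s. a measurable function of the infinite sample. Martingale convergence completes the proof, as in Doob [1949]. □

Part (ii) covers Gaussian process priors of the kind used by Friedman and Nachman [2000], and needs no bound on the rank or on $\kappa$. Peters et al. [2011] raised the consistency of such Bayesian methods as a question for future work.

## 5 Examples

We illustrate the scope of the results analytically. We report no simulations.

**Model 1: The identity can be elementary.** Let $Y=A+B\phi(X)$ with $\mathbb EB\ne0$. Then $\phi=(m_1-\mathbb EA)/\mathbb EB$ and

$$m_2-m_1^2=\mathrm{Var}A+2\,\mathrm{Cov}(A,B)\,\phi+\mathrm{Var}B\;\phi^2.$$

The conditional variance is a quadratic polynomial in the conditional mean, whatever $\phi$ is. For constant $B$ we recover homoscedasticity.

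**Model 2: The graph is identifiable although counterfactuals are not.** Let $X$ be standard Gaussian and $Y=A_1+A_2X+A_3X^2+E$, with $A\sim\mathcal N(0,\Sigma)$ and $E$ as in Assumption 1(b). Lemmata 1 and 3 exclude every backward model of finite rank. The distribution of $(X,Y)$ depends on $\Sigma_{22}$ and $\Sigma_{13}$ only through $\Sigma_{22}+2\Sigma_{13}$. The individual effect of moving $X$ from $-1$ to $1$ has variance $4\Sigma_{22}$, which is therefore not identified.

**Model 3: Non-Gaussianity is no longer enough.** Let $X$ and $N$ be independent gamma variables with a common scale, and let $Y=X+N$. This is a linear non-Gaussian model. But $B=X/Y$ is independent of $Y$ [Lukacs, 1955], so $X=BY$ is a backward model of rank one.

**Model 4: A case that additive noise leaves undecided.** Data Set 5 of Peters et al. [2011] has $X_1=N_1$, $X_2=X_1+0.5N_2$ and $X_3=0.5(X_1-X_2)N_3$ with uniform noise. They report that the PC algorithm errs and that their method abstains. The model has finite rank and all its edges are active. After adding generic errors of arbitrarily small scale, Theorem 1 identifies its graph.

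## 6 Conclusion and Future Work

Identifiability of causal graphs does not require scalar or invertible noise. Generically, it is enough that the responses of the units span a finite-dimensional space. For generic functions, moment identities also recover the graph under latent classes and certify regressions in the presence of other hidden variables.

Three questions remain open. (1) We have no convergence rates. High moments are hard to estimate, so the required sample size may grow quickly with the rank. (2) Model 3 shows that heterogeneity creates new reversible cases, which we have not classified. (3) An unknown transformation of the left-hand side of (1) would include post-nonlinear models, and our counting argument does not handle it.

## Appendix

**Proof of Lemma 2** Let $u^{(L)}=u_0+\sum_{l>L}\xi_l\psi_l$. Let $\Omega_L$ be the event that

$$t\mapsto\Delta\Big(u^{(L)}+\sum_{l\le L}t_l\psi_l\Big)$$

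is not identically zero on $\mathbb R^L$. By the hypotheses and the density of the span of the $\psi_l$, the union of the $\Omega_L$ has probability one. On $\Omega_L$, the zeros of this analytic function form a Lebesgue null set. The vector $(\xi_1,\dots,\xi_L)$ has a density and is independent of $u^{(L)}$. Thus $\mathbb P(\Omega_L\cap\{\Delta(u)=0\})=0$ for every $L$. □

**Proof of Lemma 3** For bounded continuous $g$ put

$$T_k(x;g)=\int y^k\,\frac{w(y)}{s(y)}\ \mathbb E\,g\Big(\frac{x-F(y,U)}{s(y)}\Big)\,dy,$$

so that $m_k(x)=T_k(x;e^u)/T_0(x;e^u)$. Fix $r$. We first find a set $I$ of $r+1$ positive integers with the following property, where $I_0=I\cup\{0\}$.

$(*)$ For every $n$ there are points $x_1,\dots,x_n$ and functions $g_{ak}\in C_c$ such that the square matrix $\big(T_k(x_a;g_{a'k'})\big)$, with $a,a'\le n$ and $k,k'\in I_0$, is nonsingular.

*Constant $s$.* By rescaling $g$ we may assume $s=1$. Let $\nu_y$ be the law of $F(y,U)$ and $\Lambda_k=\int y^kw(y)\,\nu_y\,dy$. Then $T_k(x;g)=\int g(x-t)\,\Lambda_k(dt)$.

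The $\Lambda_k$ span an infinite-dimensional space. To see this, take $M$ linearly independent laws $\nu_{y_a}$ and functions $h_l\in C_c$ with $\int h_l\,d\nu_{y_a}=\delta_{al}$. If the span had dimension less than $M$, some nontrivial combination $h$ of the $h_l$ would satisfy $\int h\,d\Lambda_k=0$ for all $k$. The function $b(y)=\int h\,d\nu_y$ is bounded, continuous and nonzero, and all moments of $bw$ vanish. The Fourier transform of $bw$ is analytic in a strip, so it vanishes identically. This contradicts $w>0$.

Since $\Lambda_0\neq0$, we can choose $I$ so that the $\Lambda_k$, $k\in I_0$, are linearly independent. Choose $g_k\in C_c$ with $\int g_{k'}(-t)\,\Lambda_k(dt)=\delta_{kk'}$. Put $x_a=a\lambda$ and $g_{ak}=g_k(\cdot-x_a)$. As $\lambda\to\infty$, the matrix in $(*)$ tends to the identity.

*Nonconstant $s$.* The point masses at $\log s(y)$ span an infinite-dimensional space. Apply the previous case with weight $w/s$ and response $\log s(y)$. We obtain $I$ and, for each $n$, points $x'_a$ and functions $g'_{ak}\in C_c$ such that the matrix with entries

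$$\int y^k\,\frac{w(y)}{s(y)}\,g'_{a'k'}\big(x'_a-\log s(y)\big)\,dy$$

is nonsingular. Put $x_a=\lambda e^{x'_a}$, and let $g_{ak}(t)=g'_{ak}(\log(t/\lambda))$ for $t>0$ and $0$ otherwise. These functions lie in $C_c$. By dominated convergence, the matrix in $(*)$ tends to the displayed one as $\lambda\to\infty$.

*Conclusion.* Fix $D$, let $n=\binom{r+1+D}{D}$ and put $\Delta(u)=\mathrm{Van}(m_I(x_1),\dots,m_I(x_n))$. Neither $I$ nor the points depend on $u$. Let $\mathcal A$ be the continuous functions that satisfy the bound in Assumption 1(b). Each $T_k(x_a;\cdot)$ is integration against a finite signed measure, $e^u$ is bounded, and $T_0(x_a;e^u)>0$. This gives the continuity and analyticity required in Lemma 2.

For small $g$ in the span of the $g_{ak}$, we have $e^u+g=e^{u+v}$ with $v\in C_c$. By $(*)$, the resulting values $T_k(x_a)$ cover an open set, and so do the ratios $m_k(x_a)$. Hence $\Delta(u+v)\ne0$ for some $v$. Lemma 2 and a countable union over $r$ and $D$ complete the proof. □

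**Proof of Lemma 4** Allow complex $\theta$ with the same growth bound and with imaginary parts small enough for (R1). Process the variables in reverse causal order. For $j\in\mathbf S$, bound $|q_j|$ by a constant. For $j\notin\mathbf S$, integrate using (R1). This gives

$$\int(1+|x|)^{k+1}\prod_j|q_j|\;dx_{\mathbf V\setminus\mathbf S}\le C(1+|x_{\mathbf S}|)^{C},$$

where $C$ depends on $\theta$ only through $B$. The contribution of $|x_{\mathbf V\setminus\mathbf S}|>R$ to $J_k$ is thus $O(1/R)$, uniformly in $\theta$ and locally uniformly in $x_{\mathbf S}$.

The remaining region has finite measure and the integrand is bounded there. So the truncated integrals have the stated continuity properties, and they are holomorphic in the coefficients of bounded perturbations near the real points. These properties pass to uniform limits. Positivity of $J_0$ follows from $q_j>0$. □

The same truncation shows that $M_k(\vartheta)$ and $Q(B;\vartheta)$ are analytic in $\vartheta$.

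**Proof of Lemma 5** We start with an observation: for linearly independent probability measures $\nu_1,\dots,\nu_N$ there is a partition $C_1,\dots,C_N$ with $(\nu_a(C_l))_{a,l}$ nonsingular. Indeed, the vectors $(\nu_a(C))_a$ span $\mathbb R^N$, so those of the cells of some finite partition do. Extend $(1,\dots,1)$ to a basis by the vectors of $N-1$ cells, and merge all other cells into one.

By (R2), the measures $Q(\cdot;\vartheta)$ span an infinite-dimensional space. Applying the observation to $pN$ independent ones gives disjoint sets $B_{bl}$ for which the functions $Q(B_{bl};\cdot)$ are linearly independent.

(i) For each $b$, $\det\big(Q(B_{bl};\vartheta^{l'})\big)_{l,l'}$ is a nonzero analytic function of $(\vartheta^1,\dots,\vartheta^N)$. Choose a point where none of these $p$ determinants vanishes. Take the partition $(C_{l'})$ for the $\nu_a$, and put $\theta=\vartheta^{l'}$ on $C_{l'}$. The $a$-th new measure gives $B_{bl}$ the mass $\sum_{l'}\nu_a(C_{l'})\,Q(B_{bl};\vartheta^{l'})$. For each $b$ this is a product of two nonsingular matrices.

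(ii) Start with $N+1$ parameters that give linearly independent laws of $X_{v_1}$, and apply (i) along the chain. The resulting densities of $X_{v_L}$ are linearly independent, so their values at suitable $N+1$ points form a nonsingular matrix. The corresponding $N+1$ functions $R_a$ are linearly independent. Hence $N$ of them are linearly independent modulo constants. Each $R_a$ equals $q_{v_1}(x_a;\cdot)$ or is a finite linear combination of functions $Q_{v_1}(C;\cdot)$, and is therefore analytic. □

**Proof of Lemma 6** The vectors of directional derivatives $(\partial_dR_k(\vartheta))_k$ span $\mathbb R^p$, since otherwise a nontrivial combination of the $R_k$ would be constant. Choose $\vartheta^b$ and $d_b$ such that $G_{kb}=\partial_{d_b}R_k(\vartheta^b)$ is nonsingular.

Put $\theta=\vartheta^b+t_{bl}d_b$ on $B_{bl}$ and $\theta=0$ elsewhere. At $t=0$, the derivative of entry $(k,a)$ with respect to $t_{bl}$ is $G_{kb}\,\rho_a(B_{bl})$. If a vector $(\tau_{bl})$ lies in the kernel of this square Jacobian, then $\sum_l\rho_a(B_{bl})\tau_{bl}=0$ for all $a$ and $b$, and so $\tau=0$. The inverse function theorem applies. □

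**Verification of Example 2** In the first family, $M_k$ is a polynomial in $\theta$ of degree exactly $k$ in $\theta_0$. So the family is polynomial and satisfies (R2). Its density is

$$q(x;\theta)=\mathbb E\,\varphi_\sigma\Big(x-\theta_0-\sum_{a\ge1}\theta_aA_a-A_0\Big),$$

where the Gaussian density satisfies $|\varphi_\sigma(a+\mathrm ib)|=\varphi_\sigma(a)\,e^{b^2/2\sigma^2}$. Here $b^2\le\delta^2(1+\sum_{a\ge1}A_a^2)$. For small $\delta$, the exponential factor is thus dominated by a square-integrable variable. Dominated convergence and the Cauchy–Schwarz inequality give (R1).

In the second family, $M_k$ is a polynomial of degree $k$ in $\lambda=\log(1+e^\theta)$. For $|\mathrm{Im}\,\theta|<1$, $\lambda$ is holomorphic with $\mathrm{Re}\,\lambda>0$, $|\mathrm{Im}\,\lambda|<1$ and $|\lambda|\le C(1+|\theta|)$. Then $|q|$ is $e^{|\lambda|-\mathrm{Re}\,\lambda}\le e$ times the Poisson mass function with mean $|\lambda|$, which gives (R1). □
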